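\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\title{Absorbing Wasserstein Ambiguity into the Linearization Residual:\\
The Long-Run Price of Unknown Zero-Mean Noise in Observable Nonlinear Systems}
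\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust filters guard against the worst noise law in a Wasserstein ball, and a recent nonlinear version enlarges the ball to cover linearization residuals. We show that, in the long run, the absorption can go the other way. Consider a nonlinear system whose state can be smoothly reconstructed from its next $k$ noise-free outputs, driven by independent zero-mean noise with second moment at most $s^2$. We construct a filter that uses no noise statistics. In every stationary regime, its long-run mean-squared error exceeds that of the exact Bayes filter by at most $\eta^2$, where $\eta=kLs^2/2$ and $L$ is the curvature of the reconstruction. The same filter is long-run minimax, up to $\eta^2$, over every compact shift-invariant family of such models, with time-varying noise laws allowed. Fourth moments are not needed, and the order $\eta^2$ cannot be improved in general. For i.i.d.\ noise with unknown mean, an excess error of $O(s^4)$ remains attainable under additional smoothness in two cases: under persistently exciting ergodic motion, and at the equilibrium of a contractive system that satisfies a generic curvature condition and an excitation condition. On every stable linear time-invariant system, an unknown mean instead costs at least a constant times the squared radius. As a consequence, a linearization residual can lower the long-run minimax error by an arbitrarily large factor.
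\end{abstract}

\section{Introduction}

The best estimate of the state of a stochastic system is its conditional mean given the measurements. For a nonlinear system this Bayes filter is hard to compute, and it also depends on noise laws that the user rarely knows. Practical filters therefore contain two errors: they use the wrong noise model, and they discard Taylor remainders.

Distributionally robust state estimation (DRSE) treats the first error by optimizing against an ambiguity set. For linear systems and Wasserstein sets, this leads to semidefinite programs, with stage-wise budgets~\cite{shafieezadeh,nguyen} or horizon-wide budgets~\cite{kargin,acciaio}. Jang et al.~\cite{jang} treat both errors together. Their residual-aware extended Kalman filter (EKF) adds a bound on the Taylor remainder to the Wasserstein radius. They obtain a recursive bound on its mean-squared error (MSE), assuming that the fourth moments of the estimation error are controlled by the second. A later variant uses mean-preserving balls and a separate module that adapts the nominal law~\cite{wrap}. These works do not compare their filters with the best filter for the nonlinear system. Classical small-noise efficiency results for the EKF make such a comparison, but for known Gaussian noise~\cite{picard}.

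This leaves a basic question. \emph{How much accuracy must a nonlinear filter lose because the noise law is unknown, and what part does the linearization residual play in that loss?} If the noise and the radius are of size $s$, then the residual is of size $s^2$, and the loss is usually viewed as a large term due to ambiguity plus a small correction due to curvature. We show that, for observable systems with zero-mean noise, the large term can be removed in the long run. What remains is the square of a Taylor remainder.

The idea is to linearize in the \emph{future noise} instead of the past estimation error. Inverting the next few outputs gives a delayed reconstruction of the present state. Its first-order error is independent of everything the filter has seen, so the reconstruction can serve as a training label. Only the conditional mean of its Taylor remainder affects what is learned, and two moments of the noise bound that mean. Our results are the following.
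\begin{itemize}
\item For systems with such a reconstruction and independent zero-mean noise, one filter comes within $\eta^2=(kLs^2/2)^2$ of the Bayes error in every stationary regime. It also comes within $\eta^2$ of the minimax error of every compact shift-invariant family of models (Theorem~\ref{thm:main}). Both statements concern the long-run average MSE and hold at every noise level.
\item For balls whose radius is at least twice the nominal root-mean-square noise, and for small $Ls$, there are systems on which every filter loses a fixed fraction of $\eta^2$ (Theorem~\ref{thm:sharp}).
\item For i.i.d.\ noise in the full ball, where the mean is unknown, the loss is still $O(s^4)$ under smoothness and excitation conditions. This holds even for a contractive system at rest, if its curvature is generic (Theorem~\ref{thm:bias}). At rest, curvature is indispensable, and the gain needs a horizon of order at least $s^{-2}$ (Proposition~\ref{prop:lower}).
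\end{itemize}

Several ingredients are known. For linear systems, the Kalman gain can be learned from outputs without the noise covariances~\cite{mehra,talebi}. Filtering has been reduced to prediction through unbiased loss estimates when the channel or the noise variance is known~\cite{weissman,moon}. Training on noisy targets appears in~\cite{lehtinen}, and regression of future on past observations, with instrumental variables, in~\cite{hefny}. Our learning rule and its telescoping analysis are those of online gradient descent~\cite{cesa,zinkevich}, used with a universal kernel as in~\cite{vovk}. For unknown means we draw on bias estimation~\cite{friedland} and parity relations~\cite{chow}. The idea that process noise can create observability appears in~\cite{powel}, and nonparametric identification of hidden Markov models up to a translation in~\cite{gassiat}. To our knowledge, the comparison with the nonlinear Bayes filter under unknown process and measurement noise, its sharp order, and the removal of bias by curvature throughout a Wasserstein ball are new.

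Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} presents the filter and its guarantees, and Section~\ref{sec:ex} works out examples. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $a_{i:j}$ for $(a_i,\dots,a_j)$. The type-$p$ Wasserstein distance is $W_p$. The $j$-fold iterate of a map $f$ is $f^j$, and $B^+$ is the pseudoinverse of $B$.

\subsection{Problem Setup}

The system is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,
\end{equation}
with $f$ and $h$ continuous. The state lies in a closed set $\mathcal X\subseteq\R^{n_x}$, the input in a compact set $\mathcal U$, and the output in $\R^{n_y}$. As in~\cite{jang}, the noise of one stage is stacked as $\epsilon_t:=(w_{t-1},v_t)$. Its two blocks may be dependent.

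A \emph{model} $\M$ is the law of a square-integrable process $(x_t,u_t,\epsilon_t)_{t\in\mathbb Z}$ that satisfies~\eqref{eq:sys} and in which each $\epsilon_{t+1}$ is independent of
\[
\F_t:=\sigma\bigl(x_i,\epsilon_i\ (i\le t),\ u_i\ (i\in\mathbb Z)\bigr).
\]
Thus the noise is independent over time, its law may vary with $t$, and the inputs are exogenous. They may be deterministic or random.

We call the system \emph{contractive} if $\mathcal X=\R^{n_x}$, $f$ is Lipschitz, and $f(\cdot,u)$ is a contraction in some norm, uniformly in $u$. In that case, an input sequence and a sequence of noise laws with bounded second moments determine a unique model with bounded second moments. We call it the \emph{steady-state model}. Contractivity is assumed only where stated.

\subsection{Distributionally Robust State Estimation and Excess Error}

At time $t\ge0$ the estimator receives $o_t:=(u_{t-1},y_t)$. A \emph{filter} is any sequence $\psi$ of measurable maps $\bar x_t=\psi_t(o_{0:t})$. Its average MSE, and the minimax error of a family $\mathfrak M$ of models, are
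\[
J_T(\psi,\M):=\frac1T\sum_{t=0}^{T-1}\E_\M\|x_t-\bar x_t\|^2,
\qquad
R_T(\mathfrak M):=\inf_\psi\sup_{\M\in\mathfrak M}J_T(\psi,\M).
\]
For a stationary law $\M$, let $\Y_t:=\sigma(o_i:i\le t)$ and define the Bayes error and the \emph{excess error}
\[
\mmse(\M):=\E_\M\bigl\|x_0-\E_\M[x_0\mid\Y_0]\bigr\|^2,
\qquad
\Exc(\psi,\M):=\limsup_{T\to\infty}J_T(\psi,\M)-\mmse(\M).
\]
The Bayes filter knows the model and sees the infinite past, so $J_T(\psi,\M)\ge\mmse(\M)$ for all $\psi$ and $T$. A small excess error under every model is stronger than near-minimax performance, which constrains only the worst case.

\subsection{Wasserstein Ambiguity Sets}

The nominal law is $\Gauss(0,\hat\Sigma)$, where $\hat\Sigma=\operatorname{diag}(\hat\Sigma_w,\hat\Sigma_v)\succ0$. Nominal means can be moved into $f$ and $h$. We use the full ball of~\cite{jang} and its mean-preserving part,
\[
\D:=\{\Pd:W_2(\Pd,\Gauss(0,\hat\Sigma))\le\theta\},
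\qquad
\D^0:=\{\Pd\in\D:\Pd\text{ has mean }0\}.
\]
Every law in $\D$ has mean of norm at most $\theta$ and second moment at most $s^2$, where
\[
s:=\sqrt{\Tr\hat\Sigma}+\theta .
\]
For $\theta>0$, both sets contain discrete laws and laws with no moment above the second.

\section{Filtering at the Scale of the Linearization Residual}\label{sec:main}

We first build delayed labels whose bias is a mean Taylor remainder. We then show that a filter trained on these labels pays only the square of that bias, and that this price is necessary. The last subsection treats unknown means.

\subsection{Delayed Reconstruction and Its Residual}

Start~\eqref{eq:sys} at $x_0=x$, with inputs $\bu=(u_0,u_1,\dots)$ and noise values $\be=(\epsilon_1,\epsilon_2,\dots)$. Denote the resulting output $y_j$ by $O_j(x,\bu,\be)$. It depends on the first $j$ entries of $\bu$ and $\be$, and we always truncate these sequences to the length needed.

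\begin{assumption}[Smooth observability]\label{ass:obs}
There are $k\ge1$, a continuous map $\Psi$, and constants $M,L\ge0$ such that, for all $x\in\mathcal X$ and $\bu\in\mathcal U^k$, the reconstruction error
\[
r(x,\bu,\be):=\Psi\bigl(O_{1:k}(x,\bu,\be),\bu\bigr)-x
\]
vanishes at $\be=0$, and $\partial_\be r$ is bounded by $M$ and $L$-Lipschitz in $\be$.
\end{assumption}

\begin{remark}
The assumption involves only $f$ and $h$. Suppose that they are smooth, with bounded first and second derivatives in $x$. Then it holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\mathcal X$ is compact and $O_{1:k}(\cdot,\bu,0)$ is an injective immersion on $\mathcal X$ for every $\bu$. The tubular neighborhood theorem, applied to $(x,\bu)\mapsto(O_{1:k},\bu)$, gives a smooth compactly supported $\Psi$.
\item[(b)] The Jacobians of $f$ and $h$ are uniformly close enough to an observable pair $(A,C)$ with $A$ invertible. Take $k=n_x$ and $\mathcal O=(CA;\dots;CA^k)$. Then $\mathcal O^+O_{1:k}(\cdot,\bu,0)$ is a diffeomorphism, and its inverse composed with $\mathcal O^+$ serves as $\Psi$.
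\end{enumerate}
\end{remark}

The \emph{label} of time $t$, which becomes available at time $t+k$, and the \emph{residual radius} are
\begin{equation}\label{eq:label}
z_t:=\Psi(y_{t+1:t+k},u_{t:t+k-1}),\qquad \eta:=\frac{L}{2}\,k s^2 .
\end{equation}

\begin{lemma}[Label bias]\label{lem:label}
Let Assumption~\ref{ass:obs} hold. In every model with noise laws in $\D^0$,
\[
\E\|z_t-x_t\|^2\le kM^2s^2
\qquad\text{and}\qquad
\bigl\|\E[z_t\mid\F_t]-x_t\bigr\|\le\eta\quad\text{almost surely.}
\]
\end{lemma}

Appendix~\ref{app:label} contains the proof. The radius $\eta$ has the form of the residual radius in~\cite{jang}, with the noise in place of the estimation error. It contains no kurtosis constant and does not depend on the error that we want to bound.

\subsection{The Filter and a Finite-Time Oracle Inequality}

In computing estimates, set $o_t=0$ for $t<0$. We compare the histories at two times through the kernel
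\[
\kappa(t,t'):=\sum_{\ell\ge1}2^{-\ell}\exp\bigl(-\|o_{t-\ell+1:t}-o_{t'-\ell+1:t'}\|^2\bigr).
\]
The series is geometric after finitely many terms, so it can be evaluated exactly. Algorithm~\ref{alg} estimates the state from its own past label errors at similar histories. With the labels~\eqref{eq:label}, we denote it by $\psi^\star$. It uses neither $\hat\Sigma$ nor $\theta$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Filtering from delayed labels}\label{alg}
\KwIn{the delay $k$ and a rule that computes $z_t$ from $o_{0:t+k}$}
\For{$j=0,1,2,\dots$}{
 Set the step size $\mu\leftarrow2^{-j/2-1}$\;
 \For{$t=2^j-1,\dots,2^{j+1}-2$}{
  Receive $o_t$ and, if $t\ge k$, compute the label $z_{t-k}$\;
  Let $I_t\leftarrow\{t-k,t-2k,\dots\}\cap[2^j-1,\infty)$\;
  Output $\bar x_t\leftarrow\mu\sum_{t'\in I_t}\kappa(t,t')\,(z_{t'}-\bar x_{t'})$\;
 }
}
\end{algorithm}

A \emph{window filter} $g$ is a finite sum, with a squared norm, of the form
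\[
g_t=\sum_i c_i\exp\bigl(-\|o_{t-\ell+1:t}-a_i\|^2\bigr),
\qquad
\|g\|_\kappa^2:=2^\ell\sum_{i,i'}c_i^\top c_{i'}\,e^{-\|a_i-a_{i'}\|^2},
\]
where $\ell\ge1$, the coefficients $c_i\in\R^{n_x}$, and the centers $a_i$ are arbitrary.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
In any model, run Algorithm~\ref{alg} with any square-integrable labels, and call the resulting filter $\psi$. Let $\beta_t:=\E[z_t\mid\F_t]-x_t$. For every window filter $g$ and every $T\ge1$,
\begin{equation}\label{eq:oracle}
J_T(\psi,\M)\le J_T(g,\M)+\frac1T\sum_{t<T}\E\|\beta_t\|^2
+\frac{4}{\sqrt T}\Bigl(2k\|g\|_\kappa^2+\max_{t<T}\E\|z_t\|^2\Bigr).
\end{equation}
\end{lemma}

We prove this in Appendix~\ref{app:oracle}. The bias enters~\eqref{eq:oracle} with no cross term, and stationarity is not required. A triangle inequality would produce a term $\eta\sqrt{J_T(g,\M)}$, which is typically of order $s^3$ instead of $s^4$.

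\subsection{Main Result and Its Sharpness}

A family of models is \emph{shift-invariant} if it is closed under time shifts. It is \emph{compact} if it is compact for the metrizable topology of $W_2$-convergence of all finite-dimensional marginals.

\begin{theorem}[Simultaneous Bayes and minimax optimality up to the residual]\label{thm:main}
Let Assumption~\ref{ass:obs} hold, and consider models whose noise laws lie in $\D^0$.
\begin{enumerate}
\item[(i)] \emph{(Bayes error)} Every stationary model satisfies $\Exc(\psi^\star,\M)\le\eta^2$.
\item[(ii)] \emph{(Minimax error)} Every nonempty compact shift-invariant family $\mathfrak M$ satisfies
\[
\limsup_{T\to\infty}\ \sup_{\M\in\mathfrak M}J_T(\psi^\star,\M)\ \le\ \inf_{T\ge1}R_T(\mathfrak M)+\eta^2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Stage-wise Wasserstein sets]\label{cor}
Let the system be contractive and satisfy Assumption~\ref{ass:obs}.
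\begin{enumerate}
\item[(a)] Fix a constant input, and let $\M_\Pd$ be the steady-state model with i.i.d.\ noise of law $\Pd$. Then
\[
\sup_{\Pd\in\D^0}\limsup_{T}J_T(\psi^\star,\M_\Pd)\le\inf_\psi\sup_{\Pd\in\D^0}\limsup_TJ_T(\psi,\M_\Pd)+\eta^2 .
\]
\item[(b)] Let $\mathbb K\subseteq\D^0$ be nonempty and $W_2$-compact. Then Theorem~\ref{thm:main}(ii) applies to the family of all steady-state models with deterministic inputs and with an arbitrary law from $\mathbb K$ at each stage.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. In part (b), one may take the laws in $\D^0$ whose $p$-th moment is at most a given constant, for any $p>2$. Neither the filter nor the gap $\eta^2$ depends on $p$ or on that constant.

The next theorem shows that the gap is not an artifact of the algorithm.

\begin{theorem}[The squared residual is unavoidable]\label{thm:sharp}
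There are absolute constants $c_0,M_0>0$ with the following property. Let $n_x=2$, $n_y=1$, $\theta\ge2\sqrt{\Tr\hat\Sigma}$, and $0<L\le c_0/s$. Then some smooth contractive system without inputs satisfies Assumption~\ref{ass:obs} with constants $(k,M,L)=(2,M_0,L)$, and there are two Gaussian laws $\Pd_1,\Pd_2\in\D^0$, both degenerate, such that every filter $\psi$ obeys
\[
\max_{i=1,2}\Exc(\psi,\M_{\Pd_i})\ge c_0\,\eta^2 .
\]
\end{theorem}

The construction in Appendix~\ref{app:sharp} uses a nonlinearity that preserves a Gaussian measure but moves the equilibrium. The two noise laws then produce the same output law and different mean states.

\subsection{Unknown Means: The Residual as a Source of Information}

We now let the noise be i.i.d.\ with any law in the full ball $\D$. Its mean biases the labels at first order and has to be estimated.

\begin{assumption}[Third-order smoothness]\label{ass:smooth}
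Assumption~\ref{ass:obs} holds with $\mathcal X=\R^{n_x}$. The maps $f(\cdot,u)$, $h$, and $\Psi(\cdot,\bu)$ are $C^3$, and their derivatives of orders one to three are bounded uniformly in the inputs.
\end{assumption}

One additional output yields the parity residual
\[
U(x,\bu,\be):=O_{1:k+1}(x,\bu,\be)-O_{1:k+1}\bigl(x+r(x,\bu,\be),\bu,0\bigr).
\]
It vanishes at $\be=0$. Its value along the trajectory, $U_t=y_{t+1:t+k+1}-O_{1:k+1}(z_t,u_{t:t+k},0)$, can be computed from data. Define the sensitivities to a constant noise value $p$ by
\[
H(x,\bu):=\partial_p\,r(x,\bu,(p,\dots,p))\big|_{p=0},
\qquad
N(x,\bu):=\partial_p\,U(x,\bu,(p,\dots,p))\big|_{p=0}.
\]
If $N$ varies enough along the motion, regression of $U_t$ on $N$ reveals the mean. This is the familiar effect of a calibration maneuver. The harder case is a system at rest.

\begin{assumption}[Operation at rest]\label{ass:rest}
The input is constant and is omitted, the system is contractive, and $f(0)=0$, $h(0)=0$. Moreover, $\hat\Sigma=\sigma^2\Sigma_1$ and $\theta=\sigma\theta_1$, where $\Sigma_1,\theta_1$ are fixed and $\sigma>0$ is the noise level.
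\end{assumption}

Write $A=Df(0)$ and $C=Dh(0)$, and let $\D_1$ be the ball at $\sigma=1$. In the linearized system, the noise mean $((I-A)b,-Cb)$ shifts the state by $b$ and leaves the outputs unchanged. In the nonlinear system it also changes the Jacobians at the operating point, and the noise probes those Jacobians.

\begin{assumption}[Curvature and excitation]\label{ass:curv}
\leavevmode
\begin{enumerate}
\item[(a)] If a vector $b$ and a matrix $S$ satisfy $D^2f(0)[b,\cdot]=AS-SA$ and $D^2h(0)[b,\cdot]=CS$, then $b=0$.
\item[(b)] For every law in $\D_1$, with covariance blocks $\Sigma_w$ and $\Sigma_{wv}$, the pair $(A,\Pi C^\top+\Sigma_{wv})$ is controllable, where $\Pi=A\Pi A^\top+\Sigma_w$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (a) says that moving the operating point changes $(A,C)$ by more than a change of coordinates. For a scalar state, $f''(0)\ne0$ suffices. If $A$ has distinct eigenvalues, (a) holds for all Hessians outside a proper algebraic set. Indeed, its failure is a polynomial rank condition. In a complex eigenbasis of $A$, every commutator $AS-SA$ has zero diagonal, so the Hessian $D^2f(0)[b,\cdot]=\operatorname{diag}(b)$ satisfies (a). Part (b) excludes noise laws that cancel a mode in the output autocovariance. By continuity, it holds for small $\theta_1$ whenever it holds for the nominal law.
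\end{remark}

\begin{theorem}[The full Wasserstein ball]\label{thm:bias}
Let Assumption~\ref{ass:smooth} hold.
\begin{enumerate}
\item[(i)] \emph{(In motion)} Fix $\lambda>0$. There is a filter $\psi$ such that $\Exc(\psi,\M)\le Ks^4$ for every stationary ergodic model with noise law in $\D$ and with
$\E[N(x_0,u_{0:k})^\top N(x_0,u_{0:k})]\succeq\lambda I$.
The constant $K$ depends only on $f,h,\Psi,\lambda$.
\item[(ii)] \emph{(At rest)} Let Assumptions~\ref{ass:rest} and~\ref{ass:curv} hold as well. For every $\sigma>0$ there is a filter $\psi$ such that
\[
\sup_{\Pd\in\D}\Exc(\psi,\M_\Pd)\le K\sigma^4 .
\]
The constant $K$ depends only on $f,h,\Psi,\Sigma_1,\theta_1$.
\end{enumerate}
\end{theorem}

In both cases the filter is Algorithm~\ref{alg} with corrected labels; see Appendix~\ref{app:bias}. Part (ii) has no counterpart for the linearized system, as the following bound shows.

\begin{proposition}[Linear systems and short horizons]\label{prop:lower}
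Let Assumption~\ref{ass:rest} hold, and let $f,h$ have bounded first and second derivatives. Put $G:=1/\lambda_{\min}\bigl((I-A)^\top(I-A)+C^\top C\bigr)$. There are laws $\Pd_\pm\in\D$ such that, for every filter $\psi$ and every $T$,
\[
\frac12\sum_{\pm}\bigl(J_T(\psi,\M_{\Pd_\pm})-\mmse(\M_{\Pd_\pm})\bigr)\ge\sigma^2\bigl(G\theta_1^2-K(T\sigma^2)^{1/4}\bigr),
\]
where $K$ does not depend on $\psi,T,\sigma$. If $f$ and $h$ are linear, one may take $K=0$.
\end{proposition}

Appendix~\ref{app:lower} gives the proof. A stable linear system thus pays at least $G\theta^2$ forever. A system covered by Theorem~\ref{thm:bias}(ii) pays at least about as much while $T\ll\sigma^{-2}$, but only $O(\sigma^4)$ in the long run.

\section{Examples}\label{sec:ex}

\subsection{A Residual That Lowers the Minimax Error}

Let $0<c<1/6$ and $0\le\delta\le c^2/2$, and consider the scalar system
\[
f(x)=(1-c^2)x+\delta(1-\cos x),\qquad h(x)=cx,\qquad \Sigma_1=I,\quad\theta_1=\tfrac12 .
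\]
It is contractive, and Assumption~\ref{ass:smooth} holds with $k=1$ and $\Psi(y)=f^{-1}(y/c)$. Define
\[
V_\delta(\sigma):=\inf_\psi\sup_{\Pd\in\D}\limsup_TJ_T(\psi,\M_\Pd).
\]
For $\delta=0$, Proposition~\ref{prop:lower} gives $V_0(\sigma)\ge\sigma^2/(4c^2+4c^4)\ge\sigma^2/(5c^2)$.

For $\delta>0$, Assumption~\ref{ass:curv}(a) holds because $f''(0)=\delta$. Under any law in $\D_1$, the standard deviations of $w$ and $v$ lie in $[1/2,3/2]$. Hence
\[
c\,\Pi\ge\frac{\Sigma_w}{2c}>\frac32\sqrt{\Sigma_w}\ge|\Sigma_{wv}|,
\]
and part (b) holds too. To bound the Bayes error, let $(\bar w,\bar v)$ be the noise mean and use the observer $\hat x_t=(1-c)(f(\hat x_{t-1})+\bar w)+y_t-\bar v$. Its error is
\[
e_t=(1-c)\bigl(f(x_{t-1})-f(\hat x_{t-1})+w_{t-1}-\bar w\bigr)-(v_t-\bar v).
\]
Independence gives $\E e_t^2\le(1-c)^2\E e_{t-1}^2+2s^2$, with $s=(\sqrt2+1/2)\sigma$. Thus $\mmse(\M_\Pd)\le2s^2/(2c-c^2)\le4\sigma^2/c$ on the whole ball. By Theorem~\ref{thm:bias}(ii),
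\[
\limsup_{\sigma\to0}\frac{V_\delta(\sigma)}{V_0(\sigma)}\le20c\qquad\text{for every }\delta\in(0,c^2/2].
\]
The two systems have the same linearization at the equilibrium, and $c$ may be arbitrarily small. Adding the residual to the radius can only increase the minimax value of the linearized problem. Here the residual reduces the true value by an arbitrarily large factor.

\subsection{The Roles of Observability and Excitation}

Stability cannot replace Assumption~\ref{ass:obs}. Take $f=0$ and $h(x)=x$ in one dimension, with independent centered Gaussian $w$ and $v$. The variance pairs $(\sigma^2,2\sigma^2)$ and $(2\sigma^2,\sigma^2)$ give the same output law. Their Bayes estimates are $y_t/3$ and $2y_t/3$, so every filter has excess error at least $\sigma^2/12$ under one of them.

Some excitation condition is also needed at rest. If $\theta_1^2>\Tr\Sigma_1$, then $\D$ contains the point masses at $(x-f(x),-h(x))$ for all $\|x\|$ up to a fixed multiple of $\sigma$. Each keeps the state at $x$ and the output at zero. The worst-case excess error is then at least of order $\sigma^2$, whatever the curvature.

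\section{Conclusions}

For smoothly observable nonlinear systems with independent zero-mean noise, ignorance of the noise law costs at most the square of a mean Taylor remainder in every stationary regime, and this order is sharp. One filter attains the bound and is minimax to the same accuracy over all compact shift-invariant families. Under the conditions of Theorem~\ref{thm:bias}, a loss of order $s^4$ is attainable for i.i.d.\ noise in the full ball. At rest, it is the residual that makes this possible.

These guarantees concern long-run averages, whereas the certificate of~\cite{jang} applies at each time and allows time-varying means. Algorithm~\ref{alg} has growing memory, and we prove no rate of convergence to the Bayes error that is uniform over the ball. Such rates for restricted noise classes, and filters with bounded memory, remain open.

\appendix

\section{Proof of Lemma~\ref{lem:label}}\label{app:label}

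\begin{proof}
Put $\bu=u_{t:t+k-1}$ and $\be=\epsilon_{t+1:t+k}$, so that $z_t-x_t=r(x_t,\bu,\be)$. The pair $(x_t,\bu)$ is $\F_t$-measurable. The vector $\be$ is independent of $\F_t$, with $\E\be=0$ and $\E\|\be\|^2\le ks^2$. Assumption~\ref{ass:obs} gives
\[
\|r(x_t,\bu,\be)\|\le M\|\be\|,\qquad
\|r(x_t,\bu,\be)-\partial_\be r(x_t,\bu,0)\,\be\|\le\frac L2\|\be\|^2 .
\]
The first inequality proves the first claim. In the second, the linear term has conditional mean zero given $\F_t$, which proves the other claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
For each window length $\ell$, let $\varphi_\ell$ be a Hilbert-space feature map of the Gaussian kernel: $\langle\varphi_\ell(a),\varphi_\ell(a')\rangle=e^{-\|a-a'\|^2}$. In the direct sum of these spaces, set $\Phi_t:=(2^{-\ell/2}\varphi_\ell(o_{t-\ell+1:t}))_{\ell\ge1}$. Then $\langle\Phi_t,\Phi_{t'}\rangle=\kappa(t,t')$ and $\|\Phi_t\|=1$. A window filter has the form $g_t=W\Phi_t$, where $W=2^{\ell/2}\sum_ic_i\varphi_\ell(a_i)^\top$ acts on the $\ell$-th summand. Its Hilbert--Schmidt norm is $\|W\|_{\rm HS}=\|g\|_\kappa$.

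Fix an epoch $j$ of the algorithm, with step $\mu\le1/2$. Split its times $t<T$ into at most $k$ chains according to $t$ modulo $k$. Put $d_t:=z_t-\bar x_t$. Along a chain, $\bar x_t=W_t\Phi_t$, where $W_t$ starts at zero and $W_{t+k}=W_t+\mu d_t\Phi_t^\top$. Therefore
\[
\|W_{t+k}-W\|_{\rm HS}^2=\|W_t-W\|_{\rm HS}^2-2\mu\langle d_t,g_t-\bar x_t\rangle+\mu^2\|d_t\|^2 .
\]
Summing over the chain gives
\begin{equation}\label{eq:ogd}
2\sum_t\langle d_t,g_t-\bar x_t\rangle\le\frac{\|g\|_\kappa^2}{\mu}+\mu\sum_t\|d_t\|^2 .
\end{equation}
Apply~\eqref{eq:ogd} with $g=0$, and use $\|z_t\|^2\ge\|d_t\|^2+2\langle d_t,\bar x_t\rangle$. This yields
\begin{equation}\label{eq:dsum}
\sum_t\|d_t\|^2\le\frac1{1-\mu}\sum_t\|z_t\|^2\le2\sum_t\|z_t\|^2 .
\end{equation}
In particular, $\bar x_t$ is square integrable.

The vector $\Delta_t:=g_t-\bar x_t$ is $\F_t$-measurable, so $\E\langle z_t-x_t,\Delta_t\rangle=\E\langle\beta_t,\Delta_t\rangle$. Hence
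\begin{align*}
\E\|x_t-\bar x_t\|^2-\E\|x_t-g_t\|^2
&=2\E\langle x_t-\bar x_t,\Delta_t\rangle-\E\|\Delta_t\|^2\\
&=2\E\langle d_t,\Delta_t\rangle+\E\|\beta_t\|^2-\E\|\Delta_t+\beta_t\|^2 .
\end{align*}
Drop the last term. Epoch $j$ has at most $2^j$ times, so by~\eqref{eq:ogd} and~\eqref{eq:dsum} its total of $2\E\langle d_t,\Delta_t\rangle$ is at most
\[
2^{j/2}\Bigl(2k\|g\|_\kappa^2+\max_{t<T}\E\|z_t\|^2\Bigr).
\]
The epochs that meet $[0,T)$ have $2^j\le T$, and $\sum_{2^j\le T}2^{j/2}\le4\sqrt T$. Dividing by $T$ proves~\eqref{eq:oracle}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

We first record that, under any stationary law $\bar\M$ with $\E\|x_0\|^2<\infty$,
\begin{equation}\label{eq:dense}
\inf_g\E_{\bar\M}\|x_0-g(o_{-\ell+1:0})\|^2=\mmse(\bar\M).
\end{equation}
Here $g$ ranges over the functions that define window filters of all lengths $\ell$, evaluated on the actual past. By martingale convergence, it suffices to show that the translates of $e^{-\|a\|^2}$ span a dense subspace of $L^2(\pi)$ for every probability measure $\pi$. If $\phi$ is orthogonal to all of them, then the finite signed measure $\phi\,d\pi$ has zero convolution with a Gaussian. Its Fourier transform vanishes, so $\phi=0$ in $L^2(\pi)$.

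\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For a stationary model, $J_T(g,\M)\to\E\|x_0-g(o_{-\ell+1:0})\|^2$, because zero padding affects fewer than $\ell$ terms. Apply Lemmas~\ref{lem:label} and~\ref{lem:oracle}, let $T\to\infty$, and use~\eqref{eq:dense}.

(ii) Choose $T_i\to\infty$ and $\M_i\in\mathfrak M$ such that $J_{T_i}(\psi^\star,\M_i)$ tends to the left side of the claim, which we call $\Lambda$. Let $\mathsf S$ be the time shift, a continuous map of $\mathfrak M$ into itself. By the Krylov--Bogolyubov argument, a subsequence of the probability measures
\[
\nu_i:=\frac1{T_i}\sum_{t<T_i}\delta_{\mathsf S^t\M_i}
\]
on the compact metrizable space $\mathfrak M$ converges weakly to an $\mathsf S$-invariant measure $\nu$. The mixture $\bar\M:=\int\M\,d\nu(\M)$ is a stationary law. It need not be a model.

Fix a window filter $g$. The function $\|x_0-g(o_{-\ell+1:0})\|^2$ is continuous in finitely many coordinates of the process and has quadratic growth. Its expectation is therefore continuous and bounded on $\mathfrak M$. Compactness and shift invariance also bound $\E_\M\|x_t\|^2$ uniformly in $\M$ and $t$. Thus the padded terms are negligible, and along the subsequence
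\[
J_{T_i}(g,\M_i)\longrightarrow\E_{\bar\M}\|x_0-g(o_{-\ell+1:0})\|^2 .
\]
By Lemma~\ref{lem:label}, $\E_\M\|z_t\|^2$ is uniformly bounded as well. Lemma~\ref{lem:oracle} and~\eqref{eq:dense} now give $\Lambda\le\mmse(\bar\M)+\eta^2$. On the other hand, every filter $\psi$ and every $T$ satisfy
\[
\sup_{\M\in\mathfrak M}J_T(\psi,\M)\ge\int J_T(\psi,\M)\,d\nu(\M)=J_T(\psi,\bar\M)\ge\mmse(\bar\M).
\]
Hence $\mmse(\bar\M)\le\inf_TR_T(\mathfrak M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) follows from Theorem~\ref{thm:main}(i) and the bound $J_T(\psi,\M_\Pd)\ge\mmse(\M_\Pd)$.

In part (b), the family is shift-invariant and is the image of the compact space $(\mathcal U\times\mathbb K)^{\mathbb Z}$. Given two sequences $(u_t,\Pd_t)$ and $(u'_t,\Pd'_t)$, couple their noises optimally and independently at each stage. Contractivity gives constants $K$ and $\varrho<1$ with
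\[
\bigl(\E\|x_t-x'_t\|^2\bigr)^{1/2}\le K\sum_{i\le t}\varrho^{t-i}\bigl(W_2(\Pd_i,\Pd'_i)+\|u_{i-1}-u'_{i-1}\|\bigr).
\]
The parametrization is therefore continuous, and its image is compact.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
\emph{The system at unit scale.} Let $\gamma=\Gauss(0,I_2)$. Fix a smooth compactly supported $\chi:\R^2\to\R$ with $\|\nabla\chi(0)\|=1$, and put
\[
V(x):=e^{\|x\|^2/2}\bigl(\partial_2\chi(x),-\partial_1\chi(x)\bigr).
\]
Since $\operatorname{div}(e^{-\|x\|^2/2}V)=0$, the time-$\delta$ flow $\tau_\delta$ of $V$ preserves $\gamma$. For small $\delta>0$, we have $\|\tau_\delta-\mathrm{id}\|_{C^2}=O(\delta)$ and $\|\tau_\delta(0)\|\ge\delta/2$.

Let $A$ be one half of the rotation by $\pi/2$, and let $f:=A\tau_\delta$. For small $\delta$ this is a contraction. Its fixed point $x^*$ satisfies $\|f(0)\|\le2\|x^*\|$, so $\|x^*\|\ge\delta/8$. Choose a unit row vector $C$ with $Cx^*=0$, and let $h(x):=Cx$.

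The matrix $\mathcal O=(CA;CA^2)$ has orthogonal rows of lengths $1/2$ and $1/4$. The map $O_{1:2}(\cdot,0)-\mathcal O$ has first and second derivatives of size $O(\delta)$. So $O_{1:2}(\cdot,0)$ is a diffeomorphism of $\R^2$ for small $\delta$. Its inverse $\Psi$ has a bounded first derivative and a second derivative of size $O(\delta)$. By the chain rule, there are absolute constants $\delta_0,M_0,K_0$ such that, for $\delta\le\delta_0$, Assumption~\ref{ass:obs} holds with constants $(2,M_0,K_0\delta)$.

\emph{Two laws with the same outputs.} Under $\Pd_1$, let $w\sim\Gauss(0,\frac34I_2)$ and $v=-\frac43Cw$. If $x_{t-1}\sim\gamma$, then $Z:=f(x_{t-1})\sim\Gauss(0,\frac14I_2)$, and
\[
x_t=Z+w_{t-1},\qquad y_t=CZ-\tfrac13Cw_{t-1}.
\]
This pair is jointly Gaussian, with $x_t\sim\gamma$, $y_t\sim\Gauss(0,\frac13)$, and $\Cov(x_t,y_t)=\frac14C^\top-\frac14C^\top=0$. In particular, $\gamma$ is the steady-state law. If $x_{t-1}$ is independent of $y_{i:t-1}$, then so is the pair $(x_t,y_t)$, whose two components are independent. Induction on $t$, starting from the empty list at an arbitrary time $i$, shows that the outputs are i.i.d.\ $\Gauss(0,\frac13)$ and that $x_t$ is independent of $\Y_t$. The Bayes estimate is $0$.

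Under $\Pd_2$, let $w=0$ and $v\sim\Gauss(0,\frac13)$. Then $x_t=x^*$ and $y_t=v_t$. The output law is the same as before, and the Bayes estimate is $x^*$.

By orthogonality, the two excess errors of any filter at any time add up to
\[
\E\|\bar x_t\|^2+\E\|\bar x_t-x^*\|^2\ge\tfrac12\|x^*\|^2 .
\]
Thus one of the two long-run excess errors is at least $\delta^2/256$.

\emph{Scaling.} Put $\sigma=\theta/2$, so that $s/3\le\sigma\le s/2$. Multiply states, outputs, and noises by $\sigma$. The constants become $(2,M_0,K_0\delta/\sigma)$. Take $\delta=L\sigma/K_0$, which is at most $\delta_0$ if $c_0$ is small. Both scaled laws are centered, with second moment at most $\frac{17}6\sigma^2$. The independent coupling with the nominal law costs at most $\frac{17}{24}\theta^2+\Tr\hat\Sigma\le\theta^2$, so both laws lie in $\D^0$. Finally, $\eta=Ls^2$, and the lower bound becomes
\[
\frac{\sigma^2\delta^2}{256}=\frac{L^2\sigma^4}{256K_0^2}\ge\frac{\eta^2}{81\cdot256\,K_0^2}.\qedhere
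\]
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\begin{proof}
Constants $K,c>0$ and the terms $O(\cdot)$ depend only on the quantities listed in the theorem. We omit input arguments. Let $m=\E\epsilon_t$, so that $\|m\|\le\theta\le s$. By Assumption~\ref{ass:smooth}, $r$ and $U$ have bounded derivatives of orders one to three in $(x,\be)$. Both vanish identically at $\be=0$. Hence $H$ and $N$ are bounded with two bounded derivatives, and
\begin{equation}\label{eq:taylor}
\|r\|+\|\partial_xr\|+\|U\|\le K\|\be\|,\quad
\E\,r(x,\be)=H(x)m+O(s^2),\quad
\E\,U(x,\be)=N(x)m+O(s^2),
\end{equation}
uniformly in $x$.

\emph{Step 1: Reduction to estimating the mean.} In each case we will find statistics $\hat a_t,\hat B_t$ of $o_{0:t}$ that converge almost surely to deterministic limits $a,B$. For $s$ below a constant $s_0$, these limits will satisfy
\begin{equation}\label{eq:moment}
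a=Bm+O(s^2),\qquad \|Bp\|\ge c\|p\|\quad\text{for all }p .
\end{equation}
Let $\hat m_t$ be the projection of $\hat B_t^+\hat a_t$ onto the ball of radius $\theta$. The pseudoinverse is continuous at matrices of full column rank. By bounded convergence,
\[
\limsup_t\E\|\hat m_t-m\|^2\le Ks^4 .
\]
The same bound holds for $s\ge s_0$, because $\|\hat m_t-m\|\le2s$.

Run Algorithm~\ref{alg} with the labels $z'_t:=z_t-H(z_t)\hat m_t$. They have bounded second moments. Since $\hat m_t$ is $\F_t$-measurable and $H$ is Lipschitz,~\eqref{eq:taylor} gives
\[
\E[z'_t\mid\F_t]-x_t=H(x_t)(m-\hat m_t)+O(s^2).
\]
Lemma~\ref{lem:oracle} and~\eqref{eq:dense} then yield $\Exc\le Ks^4$.

It remains to establish~\eqref{eq:moment}. Below, $a$ and $B$ are built from means and covariances of integrable functions of finitely many observations. The statistics $\hat a_t,\hat B_t$ are the corresponding sample quantities, and they converge by the ergodic theorem. In part (ii), the steady state is ergodic because it is a factor of an i.i.d.\ sequence.

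\emph{Step 2: Part (i).} Take $a=\E[N(z_t)^\top U_t]$ and $B=\E[N(z_t)^\top N(z_t)]$. Let $B_0=\E[N(x_t)^\top N(x_t)]\succeq\lambda I$. Both $U_t$ and $N(z_t)-N(x_t)$ are $O(\|\epsilon_{t+1:t+k+1}\|)$. Together with~\eqref{eq:taylor}, this gives $a=B_0m+O(s^2)$ and $B=B_0+O(s)$. So~\eqref{eq:moment} holds for small $s$.

\emph{Step 3: Moment equations at rest.} From now on we prove part (ii), where $s$ is a fixed multiple of $\sigma$. Contractivity gives $\E\|x_t\|^2=O(\sigma^2)$. Define
\[
\xi_1(x):=\E\bigl[U(x,\be)-\partial_\be U(x,0)\be\bigr],\qquad
\xi_2(x):=\E\,N\bigl(x+r(x,\be)\bigr)-N(x).
\]
Taylor's formula in $\be$, applied to $U$ and to $\partial_xU$, shows that $\xi_1$ and its derivative are $O(\sigma^2)$. The first bound in~\eqref{eq:taylor} shows that $\xi_2$ and its derivative are $O(\sigma)$. Moreover,
\[
\E[U_t\mid\F_t]=N(x_t)m+\xi_1(x_t),\qquad \E[N(z_t)\mid\F_t]=N(x_t)+\xi_2(x_t).
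\]
Let $\phi$ be a fixed bounded Lipschitz scalar function, and use the instrument $\phi_t:=\phi(y_{t-n_x+1:t}/\sigma)$. It is $\F_t$-measurable. For any Lipschitz $\xi$ we have $\Cov(\xi(x_t),\phi_t)=O(\sigma\operatorname{Lip}\xi)$. Therefore
\begin{align*}
\Cov(U_t,\phi_t)&=\Cov(N(x_t),\phi_t)\,m+O(\sigma^3),\\
\Cov(N(z_t),\phi_t)&=\Cov(N(x_t),\phi_t)+O(\sigma^2)=DN(0)\bigl[\Cov(x_t,\phi_t)\bigr]+O(\sigma^2).
\end{align*}
Also $\E U_t=\E[N(z_t)]\,m+O(\sigma^2)$ and $\E N(z_t)=N(0)+O(\sigma)$. Given instruments $\phi^1,\dots,\phi^q$, stack
\[
a:=\begin{bmatrix}\E U_t\\ \bigl(\sigma^{-1}\Cov(U_t,\phi^i_t)\bigr)_{i\le q}\end{bmatrix},
\qquad
B:=\begin{bmatrix}\E N(z_t)\\ \bigl(\sigma^{-1}\Cov(N(z_t),\phi^i_t)\bigr)_{i\le q}\end{bmatrix}.
\]
Since $m=O(\sigma)$, we obtain $a=Bm+O(\sigma^2)$.

\emph{Step 4: Instruments that work for the whole ball.} For $\mathbb Q\in\D_1$, let $(X_t,Y_t)$ be the steady state of the linear system $(A,C)$ under i.i.d.\ noise of law $\mathbb Q$. Put
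\[
\zeta_\phi(\mathbb Q):=\Cov\bigl(X_0,\phi(Y_{-n_x+1:0})\bigr).
\]
We use the following consequence of the Cauchy--Schwarz inequality. If $X$ has a bounded second moment and $\E\|X-X'\|+\E\|Y-Y'\|\le\delta\le1$, then
\begin{equation}\label{eq:cont}
\|\Cov(X,\phi(Y))-\Cov(X',\phi(Y'))\|\le K_\phi\sqrt\delta .
\end{equation}
Indeed, $\phi$ is bounded and Lipschitz, so $\E|\phi(Y)-\phi(Y')|^2=O(\delta)$.

By~\eqref{eq:cont} and the stability of $A$, the map $\zeta_\phi$ is $W_1$-continuous on $\D_1$. The set $\D_1$ is $W_1$-compact, since it is weakly closed and has bounded second moments. Next,
\[
\Cov(X_0,Y_{-j})=A^j(\Pi C^\top+\Sigma_{wv}),\qquad 0\le j<n_x .
\]
By Assumption~\ref{ass:curv}(b), the columns of these matrices span $\R^{n_x}$. Take for $\phi$ the coordinates of $Y_{-n_x+1:0}$, clipped at a high level. By dominated convergence, the vectors $\zeta_\phi(\mathbb Q)$ still span $\R^{n_x}$, and by continuity they do so near $\mathbb Q$. A finite subcover gives $\phi^1,\dots,\phi^q$, independent of $\sigma$, such that
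\begin{equation}\label{eq:span}
\sum_i\zeta_{\phi^i}(\mathbb Q)\zeta_{\phi^i}(\mathbb Q)^\top\succeq cI\qquad\text{for all }\mathbb Q\in\D_1 .
\end{equation}

Now let $\mathbb Q$ be the law of $\epsilon_t/\sigma$, and drive $(X_t,Y_t)$ by that same noise. Then
\[
x_t-\sigma X_t=\sum_{j\ge0}A^j\bigl(f(x_{t-1-j})-Ax_{t-1-j}\bigr).
\]
So $\E\|x_t/\sigma-X_t\|=O(\sigma)$, and likewise $\E\|y_t/\sigma-Y_t\|=O(\sigma)$. By~\eqref{eq:cont} and Step~3, $B$ differs by $O(\sqrt\sigma)$ from the matrix $B_0$ with blocks $N(0)$ and $DN(0)[\zeta_{\phi^i}(\mathbb Q)]$. Let $\Gamma(p)$ be the Jacobian of $x\mapsto N(x)p$ at zero. Then~\eqref{eq:span} gives
\[
\|B_0p\|^2\ge\|N(0)p\|^2+c\,\|\Gamma(p)\|_{\rm F}^2 ,
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. The right side is a quadratic form in $p$ that does not depend on $\mathbb Q$ or $\sigma$. If it is positive definite, then~\eqref{eq:moment} holds for small $\sigma$.

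\emph{Step 5: Curvature gives definiteness.} Suppose that $N(0)p=0$ and $\Gamma(p)=0$. Write $p=(\bar w,\bar v)$ and $b=(I-A)^{-1}\bar w$. Differentiating $\Psi(O_{1:k}(x,0))=x$ shows that $\mathcal O=(CA;\dots;CA^k)$ is injective. In particular, $A$ is invertible. By definition, the $j$-th block of $N$ satisfies
\begin{equation}\label{eq:Nj}
N_j(x)p=\frac{d}{d\alpha}O_j\bigl(x,(\alpha p,\dots,\alpha p)\bigr)\Big|_{\alpha=0}-\partial_xO_j(x,0)\,H(x)p,\qquad 1\le j\le k+1 .
\end{equation}
At $x=0$ the first term is $C(I-A^j)b+\bar v$. So $Cb+\bar v=CA^j(b+H(0)p)$ for all these $j$. Subtracting consecutive equations gives $\mathcal O(A-I)(b+H(0)p)=0$. Hence
\begin{equation}\label{eq:first}
b+H(0)p=0,\qquad \bar v=-Cb .
\end{equation}

Define the shifted maps $f_\alpha(x)=f(x+\alpha b)+\alpha\bar w-\alpha b$ and $h_\alpha(x)=h(x+\alpha b)+\alpha\bar v$. Then $h_\alpha(f_\alpha^j(x))=O_j(x+\alpha b,(\alpha p,\dots,\alpha p))$, and~\eqref{eq:Nj} gives
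\[
\frac{d}{d\alpha}h_\alpha\bigl(f_\alpha^j(x)\bigr)\Big|_{\alpha=0}=\partial_xO_j(x,0)\bigl(b+H(x)p\bigr)+N_j(x)p .
\]
Differentiate this identity in $x$ at zero. Let $S$ be the Jacobian of $x\mapsto H(x)p$ at zero. By~\eqref{eq:first} and $\Gamma(p)=0$, the right side becomes $CA^jS$. For the left side, put $A'=D^2f(0)[b,\cdot]$ and $C'=D^2h(0)[b,\cdot]$. Since $f_\alpha(0)=O(\alpha^2)$, exchanging the two derivatives gives
\[
G_j:=\frac{d}{d\alpha}(C+\alpha C')(A+\alpha A')^j\Big|_{\alpha=0}=CA^jS,\qquad 1\le j\le k+1 .
\]
The product rule gives $G_{j+1}=G_jA+CA^jA'$. Thus $\mathcal O(AS-SA-A')=0$, and so $A'=AS-SA$. The equation $G_1=C'A+CA'=CAS$ then gives $C'A=CSA$, and so $C'=CS$. Assumption~\ref{ass:curv}(a) forces $b=0$. Hence $\bar w=0$, and $\bar v=0$ by~\eqref{eq:first}. The quadratic form is positive definite, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

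\begin{proof}
Choose $b$ with $\|(I-A)b\|^2+\|Cb\|^2=\theta_1^2$ and $\|b\|^2=G\theta_1^2$. Let $\Pd_\pm\in\D$ be the nominal law translated by $\pm\sigma((I-A)b,-Cb)$. Under $\M_{\Pd_\pm}$, the process $q_t^\pm:=x_t\mp\sigma b$ and the outputs obey~\eqref{eq:sys} with the nominal noise and the maps
\[
f_\pm(q)=f(q\pm\sigma b)\mp\sigma Ab,\qquad h_\pm(q)=h(q\pm\sigma b)\mp\sigma Cb .
\]
For every estimate $\bar x$,
\begin{equation}\label{eq:par}
\|q+\sigma b-\bar x\|^2+\|q-\sigma b-\bar x\|^2=2\|q-\bar x\|^2+2\sigma^2G\theta_1^2 .
\end{equation}
If $f$ and $h$ are linear, then $(q,y)$ has the same law under both models. Taking expectations in~\eqref{eq:par} proves the claim with $K=0$.

In general, the bounded second derivatives give
\[
\|f_+(q)-f_-(q)\|+\|h_+(q)-h_-(q)\|\le K\sigma(\|q\|+\sigma).
\]
Contractivity gives $\E\|q_t^\pm\|^4\le K\sigma^4$. If the two processes are driven by the same noise up to time $-1$, it also gives $\E\|q^+_{-1}-q^-_{-1}\|^2\le K\sigma^4$. Let $\pi_\pm$ be the laws of $(q^\pm_{0:T-1},y_{0:T-1})$. The transition and output kernels of the two models are Gaussian, with equal covariances of order $\sigma^2$. Their means differ by $O(\sigma^2)$ in $L^2$. Convexity of relative entropy in the coupled initial states, followed by the chain rule, gives $\mathrm{KL}(\pi_+\|\pi_-)\le KT\sigma^2$. By Pinsker's inequality, the measure $\pi:=\min(\pi_+,\pi_-)$ has mass at least $1-\delta$, where $\delta:=K\sigma\sqrt T$.

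Fix $t<T$ and $R>0$. Let $\tilde x_t$ be the projection of $\bar x_t$ onto the ball of radius $R\sigma$, and put
\[
\omega:=\|q_t-\tilde x_t\|^2\,\mathbf 1\{\|q_t\|\le R\sigma\}.
\]
Then $\omega\le\|q_t-\bar x_t\|^2$ and $\omega\le4R^2\sigma^2$. On $\{\|q_t\|>R\sigma\}$ we have $\|q_t-\tilde x_t\|^2\le4\|q_t\|^4/(R\sigma)^2$. Since $\tilde x_t\pm\sigma b$ is an estimate of $x_t$, it follows that, for both signs,
\[
\int\|q_t-\bar x_t\|^2d\pi\ge\int\omega\,d\pi_\pm-4R^2\sigma^2\delta\ge\mmse(\M_{\Pd_\pm})-K\sigma^2(R^{-2}+R^2\delta).
\]
Take $R=\delta^{-1/4}$ and integrate~\eqref{eq:par} against $\pi$. The average of the two excess errors at time $t$ is then at least $\sigma^2\bigl(G\theta_1^2(1-\delta)-K\sqrt\delta\bigr)$. Averaging over $t$ proves the claim for $\delta\le1$. For $\delta>1$ it holds after enlarging $K$, because excess errors are nonnegative.
\end{proof}

\begin{thebibliography}{99}
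\small

\bibitem{shafieezadeh}
S.~Shafieezadeh-Abadeh, V.~A. Nguyen, D.~Kuhn, and P.~Mohajerin Esfahani, ``Wasserstein distributionally robust Kalman filtering,'' in \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{nguyen}
V.~A. Nguyen, S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin Esfahani, ``Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization,'' \emph{Math. Oper. Res.}, vol.~48, 2023.

\bibitem{kargin}
T.~Kargin, J.~Hajar, V.~Malik, and B.~Hassibi, ``Distributionally robust Kalman filtering over finite and infinite horizon,'' arXiv:2407.18837, 2024.

\bibitem{acciaio}
B.~Acciaio, S.~Hou, and E.~Kolleck, ``Distributionally robust Kalman filter under adapted Wasserstein ambiguity,'' arXiv:2612.42931, 2026.

\bibitem{jang}
M.~Jang, J.~Lee, A.~Hakobyan, N.~Hovakimyan, and I.~Yang, ``Residual-aware distributionally robust EKF: Absorbing linearization mismatch via Wasserstein ambiguity,'' arXiv:2604.02749, 2026.

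\bibitem{wrap}
M.~Jang, A.~Hakobyan, J.~Lee, N.~Hovakimyan, and I.~Yang, ``WRAP: Wasserstein-robust adaptive plug-in for robot localization,'' arXiv:2608.09807, 2026.

\bibitem{picard}
J.~Picard, ``Efficiency of the extended Kalman filter for nonlinear systems with small noise,'' \emph{SIAM J. Appl. Math.}, vol.~51, 1991.

\bibitem{mehra}
R.~K. Mehra, ``On the identification of variances and adaptive Kalman filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~15, 1970.

\bibitem{talebi}
S.~Talebi, A.~Taghvaei, and M.~Mesbahi, ``Data-driven optimal filtering for linear systems with unknown noise covariances,'' in \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{weissman}
T.~Weissman, E.~Ordentlich, M.~J. Weinberger, A.~Somekh-Baruch, and N.~Merhav, ``Universal filtering via prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.

\bibitem{moon}
T.~Moon and T.~Weissman, ``Universal FIR MMSE filtering,'' \emph{IEEE Trans. Signal Process.}, vol.~57, 2009.

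\bibitem{lehtinen}
J.~Lehtinen et al., ``Noise2Noise: Learning image restoration without clean data,'' in \emph{Int. Conf. Machine Learning}, 2018.

\bibitem{hefny}
A.~Hefny, C.~Downey, and G.~J. Gordon, ``Supervised learning for dynamical system learning,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{cesa}
N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth, ``Worst-case quadratic loss bounds for prediction using linear functions and gradient descent,'' \emph{IEEE Trans. Neural Netw.}, vol.~7, 1996.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Int. Conf. Machine Learning}, 2003.

\bibitem{vovk}
V.~Vovk, ``On-line regression competitive with reproducing kernel Hilbert spaces,'' in \emph{Theory and Applications of Models of Computation}, 2006.

\bibitem{friedland}
B.~Friedland, ``Treatment of bias in recursive filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~14, 1969.

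\bibitem{chow}
E.~Y. Chow and A.~S. Willsky, ``Analytical redundancy and the design of robust failure detection systems,'' \emph{IEEE Trans. Autom. Control}, vol.~29, 1984.

\bibitem{powel}
N.~Powel and K.~A. Morgansen, ``Empirical observability Gramian for stochastic observability of nonlinear systems,'' arXiv preprint, 2020.

\bibitem{gassiat}
E.~Gassiat, S.~Le Corff, and L.~Leh\'ericy, ``Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.

\end{thebibliography}

\end{document}
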